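# Demand Splitting by Time Scale Is Maximally Robust up to a Constant Factor on Radial Grids with Stationary Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much renewable uncertainty a tractable online dispatch can tolerate in a congested grid with ramp-limited generators. The forecast and the equipment limits are constant in time. The forecast error at each bus is constrained separately, by a symmetric bound on its size and a nondecreasing bound on its variation at each time lag. Our algorithm splits each error into time-scale bands and gives every band its own participation factors, computed by one linear program. We prove that on every radial grid it tolerates a universal constant fraction of the uncertainty that an operator with perfect foresight could tolerate, using the same equipment. The constant, $2^{-16}$, is not optimized, and it is independent of the numbers of buses, generators and time slots. On DC networks with $k$ loops and $T$ slots we prove a factor $O((k+1)\log T)$. In contrast, virtual demand splitting can lose a factor $\Omega(T^{1/6})$ on a single bus. We also show that affine policies can lose a factor polynomial in $k$, and that the guarantee fails for general time-varying forecasts.**

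## I. INTRODUCTION

Wind and solar output fluctuates at many time scales and at many places. A grid operator must follow these fluctuations with generators that have limited range and speed, over lines that have limited capacity. At the reliability assessment commitment (RAC) stage, the operator decides whether the committed units are adequate. In real time, it dispatches them knowing only the past.

Existing methods do not say how close they come to the best possible operation. Two-stage robust optimization [2] lets the dispatch see the whole future, so it can certify an unsafe system. Affine policies [3], [4] are causal and tractable, but they may reject a safe one. They are optimal for certain scalar systems [5]. For two-stage covering problems with budgeted uncertainty they lose a nearly logarithmic factor [7], and in general they lose polynomial factors [6]. Li et al. [8] introduced the price of causality in resource procurement. Christianson et al. [9] coupled procurement with a dispatch algorithm of guaranteed feasibility, and Zhang et al. [10] screen ramping capability by duration. We know of no earlier guarantee for congested, ramp-limited grids that is independent of the size of the grid and of the horizon.

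In this work we give such a guarantee for radial grids, under constant forecasts and stationary error bounds. We measure robustness by the largest factor by which the forecast errors can be scaled. Our main result (Theorem 5) is that three values of this factor agree up to a universal constant:

- the value under perfect foresight;
- the value for the best causal algorithm;
- the value of a small linear program that assigns participation factors to time-scale bands.

No range, ramp rate or line limit is enlarged, and lines may be congested at the forecast. The nominal cost of our dispatch can also be kept at or below the worst-case cost under perfect foresight.

The difficulty is that all time scales compete for the same lines. Treating them one at a time loses a factor $\log T$, and conditions that involve only two time slots really are inaccurate by almost that much (Proposition 13). We remove the loss by constructing a single random price trajectory that tests all time scales together.

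The closest work is that of Zhao, Lin, Aliprantis, Villegas and Chen [1]. They characterized maximally robust algorithms through safe dispatch sets, and computed these sets exactly for one slow and one fast generator on a single bus. For larger systems they proposed virtual demand splitting (VDS), without an approximation guarantee. We keep their ideas of splitting demand and of dispatching economically inside a safe set. Matching generators to frequency bands is also an established idea [11]. Our choice of bands follows the proof of K-divisibility in interpolation theory [12]. Our price trajectory uses randomly shifted depth layers [13] and is modeled on Riesz products [14]. The new ingredient is a version of that product which works on a branching tree under one-sided constraints (Lemma 10).

## II. SYSTEM MODEL

The grid is connected, with $N_b$ buses, $N_l$ lines and $N_g\ge1$ generators. It has $k=N_l-N_b+1$ independent loops, and it is *radial* if $k=0$. There are $T\ge2$ time slots. Let $H$ be the largest power of two with $H\le T$.

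*Uncertainty:* The net-demand at bus $b$ is $D_b(t)=\bar D_b+\alpha u_b(t)$, where $\alpha$ is the *scaling factor*. Each $u_b$ ranges, separately from the others, over the set $\mathcal U_b$ defined by

$$|u_b(t)|\le\beta_b,\qquad |u_b(t)-u_b(s)|\le\omega_b(|t-s|).\tag{1}$$

Here $\omega_b$ is nondecreasing and $\omega_b(0)=0$. This is the stationary, symmetric case of the uncertainty sets in [1].

*Supply:* The generator outputs must satisfy

$$\sum_gP_g(t)=\sum_bD_b(t),\qquad |P_g(t+1)-P_g(t)|\le R_g.\tag{2}$$

*Other Constraints:* We treat output limits and line limits alike. Attach each generator $g$ to its bus as a new leaf, by an edge that carries the flow $-P_g$ toward the leaf. The lines carry the DC power flows, in a fixed orientation. Every edge flow $y_e$ is then a linear function of the balanced pair $(P,D)$, and we require

$$y_e^-\le y_e(t)\le y_e^+.\tag{3}$$

The limits are arbitrary real numbers. We write $Y_e(b,g)$ for the flow on $e$ when $g$ supplies one unit to bus $b$.

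### A. Real-Time Dispatch and RAC

*Definition 1:* The grid is *two-stage feasible at* $\alpha$ if, for every $u\in\prod_b\mathcal U_b$, some schedule satisfies (2)–(3). An algorithm is *causal* if $P(t)$ depends only on $D(1{:}t)$. It is *robust at* $\alpha$ if its schedule satisfies (2)–(3) for every such $u$.

Two-stage feasibility is necessary for any algorithm to be robust. We seek a causal algorithm, together with an RAC test for it, that succeeds at $\alpha/\gamma$ whenever the grid is two-stage feasible at $\alpha$.

### B. A Motivating Example

VDS pairs each generator with some fast reserve and sends each pair a fixed fraction of the entire error. A pair must therefore handle every time scale, which can be very costly.

*Proposition 2:* For $T=4^J+1$, there is a single-bus system in which a causal algorithm is robust at $\alpha=1$, while the VDS test of [1] succeeds only for $\alpha=O(T^{-1/6})$.

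*Proof:* See Appendix A. ■

The causal algorithm in this example gives each generator a different time scale. We now develop this idea for general grids.

## III. TIME-SCALE DEMAND SPLITTING

### A. Creating Bands

A *band* $i$ consists of a bus $b_i$, an amplitude $m_i>0$ and a rate $\rho_i\ge0$. A signal $v$ *fits* the band if $|v(t)|\le m_i$ and $|v(t+1)-v(t)|\le\rho_i$ for all $t$. A band is *regular* if $\rho_i=0$ or $\rho_i/2\le m_i\le2H\rho_i$.

*Lemma 3:* For each bus $b$, one can compute at most $\log_2T+2$ regular bands and causal linear filters $u\mapsto u^{(i)}$ with the following properties.

1. If $u\in\mathcal U_b$, then $u=\sum_iu^{(i)}$, and each $u^{(i)}$ fits band $i$.
2. If each $v_i$ fits band $i$, then $\sum_iv_i\in18\,\mathcal U_b$.

*Proof:* See Appendix B. The filters are built from moving averages. ■

### B. Splitting the Bands

Take the bands of all buses. Choose a nominal dispatch $\bar P$ that balances $\bar D$, with flows $\bar y$. Choose real participation factors $\eta_{ig}$ with $\sum_g\eta_{ig}=1$ for each band $i$. The *splitting policy* is

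$$P_g(t)=\bar P_g+\alpha\sum_i\eta_{ig}\,u_{b_i}^{(i)}(t).\tag{4}$$

Put $\Lambda_e(\eta)=\sum_im_i\big|\sum_g\eta_{ig}Y_e(b_i,g)\big|$. The RAC test is

$$y_e^-+\alpha\Lambda_e(\eta)\le\bar y_e\le y_e^+-\alpha\Lambda_e(\eta),\qquad \alpha\sum_i\rho_i|\eta_{ig}|\le R_g.\tag{5}$$

In the variables $\bar P$, $\alpha\eta$ and $\alpha$, this is a linear program of size polynomial in $N_b,N_l,N_g$ and $\log T$.

*Proposition 4:* If (5) holds, then policy (4) is causal and robust at $\alpha$.

*Proof:* Balance holds because the band signals sum to the errors. By Lemma 3, each flow differs from $\bar y_e$ by at most $\alpha\Lambda_e(\eta)$. Each output changes by at most $\alpha\sum_i\rho_i|\eta_{ig}|$ per slot. ■

Our main result is the converse.

*Theorem 5:* In the model of Section II, suppose that the grid is two-stage feasible at $\alpha$. Then (5) is feasible at $\alpha/\gamma$, where one may take

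$$\gamma=2^{16}\ \text{ if the grid is radial},\qquad \gamma=36(2k+1)(4\log_2T+13)\ \text{ for any grid}.$$

Moreover, let $\mathrm{Cost}$ be a convex function of the dispatch. If the two-stage schedules can all be chosen with $\frac1T\sum_t\mathrm{Cost}(P(t))\le\Gamma$, then the solution of (5) can be chosen with $\mathrm{Cost}(\bar P)\le\Gamma$.

The proof is in Section IV. For linear costs and zero-mean errors, $\mathrm{Cost}(\bar P)$ is the expected cost per slot of policy (4).

*Remark 1:* The constant $2^{16}$ is far too large to serve as a numerical margin. Its significance is that the loss does not grow with any parameter of the system. A solution of (5) is itself an exact safety certificate for policy (4).

A time-varying forecast can be handled if it leaves some margin.

*Corollary 6:* Let $\bar D$ depend on $t$, and let $0<\epsilon\le1$. Suppose that some schedule serves $\bar D$ with ramps at most $(1-\epsilon)R_g$, and with every flow at least $\epsilon(y_e^+-y_e^-)/2$ from both limits. If the grid is two-stage feasible at $\alpha$, then (4), with $\bar P$ replaced by this schedule, is robust at $\epsilon\alpha/\gamma$ for suitable $\eta$.

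*Proof:* Take half the difference of the schedules for $u$ and $-u$. It serves $\alpha u$ with ramps at most $R_g$ and with $|y_e|\le(y_e^+-y_e^-)/2$. Apply Theorem 5 to this centered grid and multiply the resulting response by $\epsilon$. ■

### C. Economic Dispatch in Real Time

The operator need not follow (4) literally. Let $\mathcal F^{\rm A}(D(1{:}t))$ be the set of dispatches that are feasible at time $t$ and have a causal affine continuation that is safe for all remaining scenarios. The remaining scenarios form a polytope, so linear programming duality gives this set a description of polynomial size [4]. Following the design of VDS-ED in [1], we obtain:

**Algorithm 1:** At time $t$, choose the cheapest point of $\mathcal F^{\rm A}(D(1{:}t))$ that, if $t>1$, can be reached from $P(t-1)$.

If (5) holds, then (4) shows that a choice exists at time 1. The affine continuation of any choice supplies a valid choice at the next slot. Thus Algorithm 1 is robust at $\alpha/\gamma$ whenever any algorithm is robust at $\alpha$.

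## IV. PROOF OF THE ROBUSTNESS GUARANTEE

We prove the following statement about bands.

*Proposition 7:* Take any finite family of regular bands. Suppose that, whenever each $v_i$ fits band $i$, the demand $\bar D_b+\sum_{i:b_i=b}v_i(t)$ has a feasible schedule of average cost at most $\Gamma$. Then (5) has a solution at $\alpha=1/\gamma_0$ with $\mathrm{Cost}(\bar P)\le\Gamma$. Here one may take $\gamma_0=3602$ for radial grids, and $\gamma_0=2(2k+1)(4\log_2T+13)$ for any grid.

Theorem 5 follows by applying this to the bands of Lemma 3, scaled by $\alpha/18$. Note that $18\cdot3602<2^{16}$. When cost is of no interest, take $\mathrm{Cost}=\Gamma=0$.

### A. Necessary Conditions from Prices

Let $\mathcal X$ be the set of dispatches that balance $\bar D$, satisfy (3), and cost at most $\Gamma$. It is compact and convex. It contains the time average of the schedule for $v=0$.

Suppose that Proposition 7 fails. The largest violation in (5) is convex in $(\bar P,\eta)$ and tends to infinity with $\eta$. It therefore has a positive minimum over $\bar P\in\mathcal X$ and $\eta$. By the minimax theorem, there are weights $w_e^\pm,p_g\ge0$ such that

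$$\sum_i\varphi_i>\gamma_0Z,\tag{6}$$

where $\ell_e=w_e^++w_e^-$ and

$$\varphi_i=\min_{\sum_g\eta_g=1}\Big\{m_i\sum_e\ell_e\Big|\sum_g\eta_gY_e(b_i,g)\Big|+\rho_i\sum_gp_g|\eta_g|\Big\},$$

$$Z=\max_{\bar P\in\mathcal X}\sum_e\big[w_e^+(y_e^+-\bar y_e)+w_e^-(\bar y_e-y_e^-)\big]+\sum_gp_gR_g.$$

Each $\varphi_i$ is nondecreasing in the weights, and $Z$ is continuous in them. After a small increase and a rescaling, we may assume that $p_g>0$ and that every $w_e^\pm$ is an integer at least 8. Let $d$ be the shortest-path distance for the lengths $\ell$. We will contradict (6).

A *price pair* consists of a function $M$ on the vertices and a function $\mu$ on the edges such that

$$\sum_bM(b)D_b=\sum_gM(g)P_g+\sum_e\mu_ey_e\tag{7}$$

for every balanced $(P,D)$. Write $\nabla_eM$ for the value of $M$ at the head of $e$ minus its value at the tail. By flow conservation, every $(M,\nabla M)$ is a price pair.

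*Definition 8:* A *price test* is a finitely supported random choice of signals $v_i$ that fit their bands, and of price pairs $(M(\cdot,t),\mu(t))$ for $t\le H$, such that:

1. each $v_i(t)$ and each $M(\cdot,t)$ has mean zero;
2. $\mu_e(t)=(W_e^+(t)-w_e^+)-(W_e^-(t)-w_e^-)$, where $W_e^\pm(t)\ge0$ has mean $w_e^\pm$;
3. for every generator $g$ and every sequence $x$,
$$\Big|\sum_{t\le H}M(g,t)x(t)\Big|\le Hp_g\max_{t<H}|x(t+1)-x(t)|.$$

Its *gain* is $\frac1H\mathbb E\sum_{t\le H}\sum_iM(b_i,t)v_i(t)$.

*Lemma 9:* Every price test has gain at most $2Z$.

*Proof:* For each outcome, take a feasible schedule of average cost at most $\Gamma$. By condition 1 and convexity, its average over time and outcomes lies in $\mathcal X$. By condition 2, at each $t\le H$,

$$\begin{aligned}\mathbb E[\mu_ey_e]&=\mathbb E[(W_e^+-w_e^+)(y_e-y_e^+)]+\mathbb E[(W_e^--w_e^-)(y_e^--y_e)]\\&\le w_e^+\mathbb E[y_e^+-y_e]+w_e^-\mathbb E[y_e-y_e^-].\end{aligned}$$

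Sum (7) over $t\le H$ and take expectations. The forecast term vanishes, and the generator terms total at most $H\sum_gp_gR_g$. The last expression in the display is also nonnegative for $t>H$. Hence $H$ times the gain is at most $TZ\le2HZ$. ■

*Tests with one time scale:* For a power of two $\tau\le H/2$, let $r_\tau(t)=(-1)^{\lfloor(t-1)/\tau\rfloor}$. Pairing slot $t$ with slot $t+\tau$ shows that

$$\Big|\sum_{t\le H}r_\tau(t)x(t)\Big|\le\frac{H\tau}2\max_{t<H}|x(t+1)-x(t)|.\tag{8}$$

For $t\le H$, define

$$q_{i,\tau}(t)=r_\tau(t)\min\{m_i,\ \rho_i\,\mathrm{dist}(t-\tfrac12,\tau\mathbb Z)\},$$

and hold this signal constant after $H$. It fits band $i$. Concavity on each block of $\tau$ slots gives

$$\frac1H\sum_{t\le H}|q_{i,\tau}(t)|\ge\kappa_i(\tau):=\tfrac12\min\{m_i,\rho_i\tau/2\}.\tag{9}$$

We also allow $\tau=\infty$, with $r_\infty=1$ and $q_{i,\infty}=\kappa_i(\infty)=m_i$.

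Let $B_\tau$ be the set of price pairs with $|\mu_e|\le\ell_e$ and $|M(g)|\le2p_g/\tau$. Given $(M,\mu)\in B_\tau$ and a uniform random sign $\sigma$, use the prices $\sigma r_\tau(t)(M,\mu)$ and the signals $\sigma\,\mathrm{sign}(M(b_i))\,q_{i,\tau}$. This is a price test. Condition 2 holds with $W_e^\pm(t)=w_e^\pm(1\pm\mu_e(t)/\ell_e)$, and condition 3 follows from (8), trivially so when $\tau=\infty$. Therefore

$$\sum_i\kappa_i(\tau)|M(b_i)|\le2Z\qquad\text{for all }(M,\mu)\in B_\tau.\tag{10}$$

In particular, (10) applies to $(\psi_\tau,\nabla\psi_\tau)$, where

$$\psi_\tau(x)=\min_g\{d(x,g)+2p_g/\tau\}.$$

### B. Networks with Loops

In a price pair, $\mu$ is arbitrary and determines $M$ up to an additive constant. The pairs $(M,\nabla M)$ therefore form a subspace of codimension $k$.

Project $B_\tau$ to the quotient by this subspace. In the image, choose a basis of its span that has maximal volume, and lift it to pairs $(M^j,\mu^j)\in B_\tau$. There are at most $k$ of them. By Cramer's rule, every pair in $B_\tau$ is a combination of these, with coefficients in $[-1,1]$, plus a pair $(M',\nabla M')\in(k+1)B_\tau$. The latter satisfies $M'\le(k+1)\psi_\tau$.

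Let $\chi_\tau(b)$ be the maximum of $M(b)$ over $B_\tau$. We have shown that $\chi_\tau\le\sum_j|M^j|+(k+1)\psi_\tau$. By (10),

$$\sum_i\kappa_i(\tau)\chi_\tau(b_i)\le2(2k+1)Z.\tag{11}$$

By linear programming duality, $\varphi_i$ is the maximum of $M(b_i)$ over price pairs with $|\mu_e|\le m_i\ell_e$ and $|M(g)|\le\rho_ip_g$.

If $\rho_i=0$, assign band $i$ to $\tau=\infty$. Otherwise, assign it to the largest power of two $\tau\le\min\{2m_i/\rho_i,H/2\}$. In both cases $\varphi_i\le m_i\chi_\tau(b_i)$. Moreover, $\kappa_i(\tau)\ge m_i/4$ if $\tau<H/2$, and regularity gives $\kappa_i(\tau)\ge m_i/16$ if $\tau=H/2$. Summing (11) over $\tau$ yields

$$\sum_i\varphi_i\le2(2k+1)\big(1+4(\log_2H-1)+16\big)Z.$$

This contradicts (6) and proves the bound for general grids.

### C. Radial Networks

Root the tree and orient its edges away from the root. Replace edge $e$ by a path of $w_e^+$ unit edges of sign $+1$ and $w_e^-$ unit edges of sign $-1$. Write $s_a$ for the sign of unit edge $a$.

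A mean-zero random function $M$ satisfies condition 2 of Definition 8 as soon as

$$W_a:=1+s_a\nabla_aM\ge0\quad\text{for every unit edge }a.\tag{12}$$

Indeed, let $W_e^\pm$ be the sum of $W_a$ over the unit edges of $e$ that have sign $\pm1$.

*1) Reusing Edges across Scales:* A *slab* $S=(x,L)$ has a height $L$, which is a power of three, and a top vertex $x$, whose depth is divisible by $L$. It consists of the edges below $x$ within distance $L$. Two slabs that share an edge are nested. The *interior* of $S$ consists of the descendants of $x$ at distance in $(0,L)$. Its *middle third* consists of those at distance in $[L/3,2L/3)$.

*Lemma 10:* Take any family of slabs of heights at least 3, with independent uniform signs $\varepsilon_S$. There are functions $f_S$ on the vertices with the following properties.

1. $f_S$ depends only on the signs of slabs strictly inside $S$. It vanishes outside the interior of $S$, and $0\le f_S\le L/6$.
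2. $M=\sum_S\varepsilon_Sf_S$ satisfies (12) for every choice of signs.
3. $\mathbb Ef_S(z)\ge L/16$ for every $z$ in the middle third of $S$.

*Proof:* See Appendix C. ■

The point is that the constant in property 3 does not deteriorate, however many slabs are nested. Each $f_S$ varies only where the smaller slabs have left room in (12).

*2) Giving Each Slab a Time Scale:* Choose $J$ so that $3^J$ is at least the diameter of the subdivided tree. Attach above the root a path of unit edges of sign $+1$, with length uniform in $\{0,\dots,3^J-1\}$. Measure depth from its top, and consider slabs of heights $3,\dots,3^J$. The added path serves only to shift the slabs.

Let $\hat p_g$ be $p_g$ rounded down to a power of two. For $S=(x,L)$, put

$$\pi(S)=\min\{\hat p_g:d(x,g)\le2L\},$$

with $\min\emptyset=\infty$. Call $S$ *active* if both of the following hold:

- $1\le2\pi(S)/L\le H/2$;
- some generator $g$ with $\hat p_g<\pi(S)$ lies within distance $10L$ of $x$.

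For an active slab, let $\tau(S)$ be $2\pi(S)/L$ rounded down to a power of two.

Suppose that $S=(x,L)$ lies strictly inside $S'=(x',L')$. Since $d(x,x')\le L'-L$, the ball of radius $2L'$ about $x'$ contains the ball of radius $L'+L$ about $x$. Hence $\pi(S')\le\pi(S)$, and the inequality is strict if $S$ is active and $L'\ge9L$. Two facts follow:

- **(F1)** If both slabs are active, then $\tau(S)\ge2\tau(S')$.
- **(F2)** In a chain of nested active slabs, each value of $\pi$ occurs at most twice.

Draw independent uniform signs $\sigma_S$. At each $t\le H$, apply Lemma 10 to the active slabs with

$$\varepsilon_S(t)=\sigma_Sr_{\tau(S)}(t).$$

For fixed $t$, these signs are independent and uniform. The resulting $M(\cdot,t)$ has mean zero and satisfies (12).

We check condition 3 of Definition 8. By (F1), $f_S$ is constant in time on each period of $r_{\tau(S)}$. The pairing that proves (8) then bounds the contribution of $S$ at generator $g$ by

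$$\frac L6\cdot\frac{H\tau(S)}2\le\frac{H\pi(S)}6$$

times $\max_t|x(t+1)-x(t)|$. The slabs with $g$ in their interior form a chain, and each has $\pi(S)\le\hat p_g$. By (F2), their values of $\pi$ sum to at most $4\hat p_g$. Condition 3 follows.

*3) Paying for Every Band:* Assigning a whole band to one generator shows that

$$\varphi_i\le\min_g\{m_id(b_i,g)+\rho_ip_g\}.$$

From now on, let $\varphi_i$ denote this upper bound. For the bands with $\rho_i=0$, inequality (10) with $\psi_\infty$ gives a total of at most $2Z$.

Fix a band with $\rho>0$, and drop the index $i$. Let

$$G^-=\{g:\hat p_g<\varphi/(4\rho)\},\qquad\delta=d(b,G^-).$$

Every $g\in G^-$ has $\rho p_g<\varphi/2$, so $\delta>\varphi/(2m)$. Also $\delta\ge16$, because every generator edge has length at least 16. Let $L$ be the power of three with $8L/3<\delta\le8L$, and put $L=\infty$ if $G^-$ is empty. When $L$ is finite, $3\le L\le3^J$. In all cases,

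$$mL\ge\varphi/16.\tag{13}$$

*Case 1: $L>\varphi/(2\rho)$.* Then $\psi_1(b)\ge\min\{\delta,\varphi/(2\rho)\}=\varphi/(2\rho)$. Regularity gives $\kappa(1)=\rho/4$. Thus $\varphi\le8\kappa(1)\psi_1(b)$, and by (10) these bands total at most $8\cdot2Z$.

*Case 2: Case 1 fails and $\psi_{H/2}(b)\ge L$.* Regularity gives $\kappa(H/2)\ge m/16$. By (13), $\varphi\le256\,\kappa(H/2)\psi_{H/2}(b)$. These bands total at most $256\cdot2Z$.

*Case 3: Neither case holds.* With probability $1/3$, the bus $b$ lies in the middle third of a slab $S=(x,L)$. We claim that $S$ is then active.

- Every generator within $2L$ of $x$ is within $8L/3<\delta$ of $b$, so it is not in $G^-$. Hence $\pi(S)\ge\varphi/(4\rho)\ge L/2$.
- The member of $G^-$ nearest to $b$ is within $2L/3+8L<10L$ of $x$. Its rounded price is below $\pi(S)$.
- Since $\psi_{H/2}(b)<L$, some $g$ has $d(b,g)<L$ and $p_g<HL/4$. It lies within $2L$ of $x$, so $2\pi(S)/L<H/2$.

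On this event, give the band the signal $v=\sigma_Sq_{i,\tau(S)}$. Otherwise, give it zero. The bands outside Case 3 also receive zero. Together with the prices above, these signals form a price test.

Condition on the shift. Any other slab $S'$ with $b$ in its interior is nested with $S$. In the product $\sigma_S\sigma_{S'}f_{S'}(b)$, the sign of the larger slab is independent of the other two factors. So $S'$ contributes nothing to $\mathbb E[M(b,t)v(t)]$. By Lemma 10, $S$ itself contributes at least $(L/16)|q_{i,\tau(S)}(t)|$.

Now $\tau(S)>\pi(S)/L\ge\varphi/(4\rho L)$. By (9) and (13), the gain from this band is at least

$$\frac13\cdot\frac1{16}\cdot\frac12\min\Big\{mL,\frac\varphi8\Big\}\ge\frac\varphi{1536}.$$

By Lemma 9, these bands total at most $1536\cdot2Z$.

Adding the four groups gives

$$\sum_i\varphi_i\le2(1+8+256+1536)Z=3602Z.$$

This contradicts (6), and proves Proposition 7 and Theorem 5. ■

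## V. LIMITS OF THE GUARANTEE

The following examples are proved in Appendix D. The first shows that a polynomial dependence on the number of loops is unavoidable for affine policies. It realizes a square-root gap, of the kind found in [6], inside a DC network.

*Proposition 11:* For every power of two $n$, there is an instance of Section II with $O(n)$ buses and $O(n^2)$ loops in which a causal algorithm is robust at $\alpha=1$, but no affine policy is robust at any $\alpha>n^{-1/2}$.

The second shows that the margin assumption in Corollary 6 cannot be dropped.

*Proposition 12:* For every $T\ge3$, there is a single-bus system with a time-varying forecast that is two-stage feasible at $\alpha=1$, but has no causal robust algorithm at any $\alpha>1/(2(T-2))$.

The third explains why the proof needs a test with many time scales. Say that the *two-slot condition* holds if, in every scenario and for all $t<t'$, there are dispatches for these two slots that satisfy balance, (3), and $|P_g(t')-P_g(t)|\le R_g(t'-t)$.

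*Proposition 13:* For arbitrarily large $T$, there is an instance of Section II on a path that satisfies the two-slot condition at $\alpha=1$, but is two-stage feasible only for $\alpha=O(\log\log T/\log T)$.

## VI. CONCLUSION

We have shown that, on radial grids with constant forecasts and stationary, symmetric, per-bus error bounds, fixed participation factors for time-scale bands are within a constant factor of perfect foresight. One linear program provides both the RAC certificate and a causal policy. We have not determined the best constant. We also do not know whether the factor $\log T$ can be removed for networks with a fixed number of loops.

## Appendix A
## Proof of Proposition 2

Extend $u$ by $u(t)=u(1)$ for $t<1$, and let $A_\tau u(t)$ be the average of its last $\tau$ values. If $u$ has variation bound $\omega$, then for $\tau<\tau'$,

$$|A_\tau u-A_{\tau'}u|\le\omega(\tau'),\qquad|A_\tau u(t+1)-A_\tau u(t)|\le\omega(\tau)/\tau.\tag{14}$$

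Take $\omega(h)=\sqrt h$ and $\beta=2^J$. For $j=0,\dots,J$, generator $j$ has range $[0,2^{j+2}]$ and ramp rate $2^{1-j}$. The forecast is the sum of the midpoints of these ranges. Around its midpoint, let generator $j<J$ follow $A_{4^j}u-A_{4^{j+1}}u$, and let generator $J$ follow $A_{4^J}u$. By (14), this policy is robust at $\alpha=1$.

In VDS, a generator contributes at most its ramp rate to each direction of the fast pool [1, (25)–(26)]. Every virtual fast generator therefore has a range of length at most 8.

Consider the scenarios $u(t)=\pm\sqrt{t-1}$, which agree at time 1. At time $1+h$, the demands sent to pair $j$ differ by $2\alpha|\eta_j|\sqrt h$, where $\eta_j$ is its splitting factor. Hence

$$2\alpha|\eta_j|\sqrt h\le8+\min\{2^{j+2},\,2^{2-j}h\}.$$

Taking $h=2^j$ and $h=4^J$ gives $\alpha|\eta_j|\le6\min\{2^{-j/2},2^{j-J}\}$. Since $\sum_j\eta_j=1$, we obtain $\alpha=O(2^{-J/3})=O(T^{-1/6})$. ■

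## Appendix B
## Proof of Lemma 3

Drop the index $b$. Replace $\omega$ by the minimum of $2\beta$ and the subadditive closure of $\omega$. This does not change $\mathcal U$. Put $\omega(h)=\omega(T-1)$ for $h\ge T$. Now $\omega$ is nondecreasing and subadditive, so $s(h)=\omega(h)/h$ is nonincreasing along the powers of two.

If $\beta=0$, no band is needed. Otherwise, the first band carries the constant signal $u(1)$, with amplitude $\beta$ and rate zero. If $\omega(1)=0$, we are done.

Otherwise set $\tau_0=1$. Let $\tau_{j+1}$ be the smallest power of two $\tau\in(\tau_j,H]$ such that

$$\omega(\tau)\ge2\omega(\tau_j)\quad\text{and}\quad s(\tau)\le s(\tau_j)/2.\tag{15}$$

Stop at $\tau_n$ when no such $\tau$ exists, and put $\tau_{n+1}=2H$. For $j=0,\dots,n$, define

$$m_j=\omega(\tau_{j+1}),\qquad\rho_j=\tfrac32s(\tau_j).$$

Band $j<n$ carries $A_{\tau_j}u-A_{\tau_{j+1}}u$, and band $n$ carries $A_{\tau_n}u-u(1)$. Property 1 follows from (14) and (15). The bands are regular because $\rho_j\le\frac32m_j$ and $m_j\le\omega(2H)\le2Hs(\tau_j)$.

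For property 2, the amplitudes sum to at most $\beta+2\omega(\tau_n)+\omega(2H)\le7\beta$. It remains to show that

$$\sum_i\min\{2m_i,\rho_ih\}\le18\,\omega(h)\qquad(1\le h<T).$$

Choose $j$ with $\tau_j\le h<\tau_{j+1}$, and let $h'$ be $h$ rounded down to a power of two. Then $s(h')h\le2\omega(h)$.

- The terms with $i<j$ total at most $4\omega(\tau_j)\le4\omega(h)$.
- The terms with $i>j$ total at most $3s(\tau_{j+1})h\le6\omega(h)$.
- For $i=j$, one condition in (15) fails at $\tau=\tau_{j+1}/2\ge h'$. If it is the first, then $2m_j\le4\omega(\tau)\le8\omega(h)$. If it is the second, then $\rho_jh\le3s(h')h\le6\omega(h)$. ■

## Appendix C
## Proof of Lemma 10

Start with weight $W_a=1$ on every unit edge. The *mass* of a path is its total weight. We process the heights $3,9,27,\dots$ in order, keeping all weights nonnegative and maintaining the following invariant:

> After height $L$ is processed, every downward path that crosses a slab of height $L$ from top to bottom has mass at least $L/2$.

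The invariant concerns all slabs, whether or not they belong to the given family. It holds initially for $L=1$.

Let $S=(x,L)$ belong to the family, and put $h=L/3$. For a vertex $z$ of $S$, consider the path from $x$ to $z$. Let $A(z)$ be the current mass of its part in the top $h$ levels of $S$, and let $C(z)$ be that of its part in the bottom $h$ levels. Define

$$f_S(z)=\Big(\tfrac12\min\big\{(A(z)-h/2)^+,\,h\big\}-C(z)\Big)^+,$$

and put $f_S=0$ outside $S$.

Clearly $f_S(x)=0$ and $0\le f_S\le h/2=L/6$. At distance $L$ from $x$, the invariant gives $C(z)\ge h/2$, so $f_S(z)=0$. Thus $\nabla f_S$ is supported on $S$, and $|\nabla_af_S|\le W_a$. Update

$$W_a\leftarrow W_a+s_a\varepsilon_S\nabla_af_S\ \ge0.$$

Consider any path that crosses a slab of height $L$. Before the update, its three thirds have masses $A,B,C\ge h/2$. If the slab is not in the family, nothing changes and the invariant holds. Otherwise, $f_S$ rises along the path to at most $(A-h/2)/2$ and then falls to zero. Its total variation is at most $A-h/2$. The new mass is therefore at least $h/2+B+C\ge L/2$. This proves the invariant.

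By induction, $f_S$ depends only on the signs strictly inside $S$. The final weights equal $1+s_a\nabla_aM$. Properties 1 and 2 follow.

For property 3, fix $z$ in the middle third of $S$. Then $C(z)=0$, and

$$A(z)=h+\sum_{S'}\varepsilon_{S'}\Delta_{S'}.$$

The sum runs over the slabs $S'$ of the family, of heights $L'\le h$, that are crossed by the first $h$ edges of the path to $z$. Each $\Delta_{S'}$ depends only on signs strictly inside $S'$. It is bounded by the variation of $f_{S'}$ along the path, so $|\Delta_{S'}|\le L'/3$.

The summands thus have mean zero and are orthogonal. At most $h/L'$ of them have height $L'$, so

$$\operatorname{Var}A(z)\le\sum_{L'\le h}\frac h{L'}\Big(\frac{L'}3\Big)^2\le\frac{h^2}6.$$

Put $\xi=A(z)-h/2$, which is nonnegative by the invariant. We have $\mathbb E\xi=h/2$ and $\mathbb E\xi^2\le5h^2/12$. Since $\min\{\xi,h\}\ge\xi-\xi^2/(4h)$,

$$\mathbb Ef_S(z)=\tfrac12\mathbb E\min\{\xi,h\}\ge\frac{19h}{96}\ge\frac L{16}.\qquad■$$

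## Appendix D
## Proofs of Propositions 11–13

### A. Proposition 11

We first show that any nonzero linear forms in the balanced injections at $N$ terminal buses can be realized, up to positive multiples, as DC line flows.

Normalize the coefficient vector $a$ of each form to sum to zero, and put $A=\sum_ja_j^+$. Add two buses for this form. Join the first to terminal $j$ with susceptance $a_j^+$, and the second with susceptance $a_j^-$, omitting lines of susceptance zero. Join the two new buses by a monitored line of susceptance 1. If $\vartheta$ is the vector of terminal angles, this line carries $a\cdot\vartheta/(A+2)$.

Eliminating all added buses gives a Laplacian on the terminals with nonnegative weights [15]. Add direct lines to raise all these weights to a common value $c>0$. Then $\vartheta$ equals the injection vector divided by $cN$, up to an additive constant. The monitored flows are as required. Give all other lines limits that never bind.

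Now let $Q$ be an $n\times n$ Hadamard matrix. The terminals are:

- $n$ buses with demand $D=\alpha u\in\alpha[-1,1]^n$ and no further variation bound;
- $n$ generator buses with $P_i\in[0,n]$ and nonbinding ramp rates;
- one bus with a fixed unit load;
- one balancing generator with nonbinding limits.

Use $2n+1$ monitored lines to impose

$$|P_i\pm(QD)_i-2n|\le2n,\qquad\Big|\sum_iP_i\Big|\le n^{3/2}.$$

The fixed load supplies the constant offsets. At $\alpha=1$, the policy $P_i=|(QD)_i|$ is robust, since $\|QD\|_1\le\sqrt n\,\|QD\|_2\le n^{3/2}$.

Any robust policy has $P_i\ge\alpha n$ when $u$ is constantly equal to plus or minus row $i$ of $Q$. An affine policy therefore has $P_i\ge\alpha n$ at $u=0$, for every $i$. Hence $\alpha n^2\le n^{3/2}$. ■

### B. Proposition 12

Put $n=T-2$, $a=1/(2n)$, $\beta=1/2$ and $\omega(h)=ah$. A slow generator has range $[0,10]$ and ramp rate zero. A fast generator has range $[0,1]$ and ramp rate 1. The forecast is $11/2$ for $t\le n$, then $5$, and finally $6-a$.

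At $\alpha=1$, fixing the slow output at $D(n+1)$ keeps the fast output in $[0,1]$ throughout. So the system is two-stage feasible.

A causal algorithm must fix the slow output after seeing only $u(1)=0$. The error may then move linearly to $\pm1/2$ at time $n+1$ and stay there. The falling scenario requires a slow output of at most $5-\alpha/2$. The rising scenario requires at least $5-a+\alpha/2$. Thus $\alpha\le a$. ■

### C. Proposition 13

Let $J\ge4$, and let $T$ be the smallest power of two with $T\ge J^J$. Then $J=\Theta(\log T/\log\log T)$. Take a path with buses $1,\dots,2^J$ and line limits 4. A bus has *level* $j$ if its index is an odd multiple of $2^j$. Put $\rho_j=J^{j-J}$.

Every bus has forecast 5. A bus of level $j$ has a generator with range $[0,10]$ and ramp rate $4\rho_{j-1}$. If $j<J$, its error has $\beta=1$ and $\omega(h)=\rho_jh$, so the error set is a single regular band. There are $n_j=2^{J-1-j}$ such buses. The last bus has no error.

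*The two-slot condition holds.* Let $h=t'-t$, and serve all demand locally at time $t$. Serve the increment at a level-$j$ bus locally if $\rho_{j-1}h\ge1$. Otherwise, serve it from the bus $2^j$ places to the right, which has a higher level.

Each line carries at most one increment per level. The highest such increment is at most 2, and the others total at most 2. A level-$j$ generator changes by at most $2\rho_{j-1}h$ for local demand, and by at most $2\rho_{j-1}h$ for remote demand. Its output stays within 5 of the forecast. All limits hold.

*The test (5) forces $\alpha\le16/J$.* Suppose that (5) holds for these bands with $\alpha>16/J$. The generators of level at most $j<J$ have total ramp rate at most $8n_j\rho_j/J$. For a level-$j$ band, let $a$ be the sum of its $|\eta_{ig}|$ over these generators. The average of $a$ over level-$j$ bands is at most $8/(J\alpha)<1/2$.

All generators of higher level are at least $2^j$ lines away. Hence the absolute line flows caused by one unit of this band sum to at least $2^j(1-a)$. Summing over all bands and lines gives

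$$\alpha J2^{J-2}\le4\cdot2^J,$$

a contradiction. By Proposition 7, two-stage feasibility therefore requires $\alpha\le3602\cdot16/J$. ■
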